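# Trading Edges for Features: Exact Exchange Rates for Joint Rewiring and Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint rewiring and denoising moves label information between a graph and its node features. We ask how much can be moved: when can an instance of the Gaussian contextual stochastic block model (cSBM) be turned into one with the same labels and different graph and feature strengths? Above the detection threshold, we show that the graph can be absorbed into the features in polynomial time with arbitrarily small loss of Bayes accuracy, which is optimal. Every algorithm that moves signal the other way loses accuracy. For spectral algorithms we solve the problem in both directions: off the threshold, conversion is possible if and only if neither of two explicit numbers increases.

## 1 Introduction

A node classifier learns about the labels from the edges and from the features. Preprocessing can change the balance between the two. The joint denoising and rewiring algorithm (JDR) of Linkerhägner, Shi and Dokmanić (2025) does so by interpolating between graph and feature eigenvectors. Its authors report that it transfers enough information for a graph-free classifier to compete with graph neural networks on the cSBM.

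The cSBM has a graph strength $\lambda$, a feature strength $\mu$, and $\gamma$ nodes per feature. Its detection threshold is $\lambda^2+\mu^2/\gamma=1$, and the benchmark used for JDR holds this sum constant. This suggests that edges and features are interchangeable. We ask: *can preprocessing turn one cSBM into another, and at what exchange rate?*

We require the output to be statistically like a genuine sample, so that downstream guarantees carry over. We work in the Gaussian model used for the theory of JDR and prove the following.

1. For spectral algorithms, a class containing JDR before sparsification, two explicit invariants decide convertibility. The criterion includes the cases of equality, and an efficient algorithm attains it.
2. For arbitrary algorithms, graph signal can be turned into feature signal up to the limit set by Bayes accuracy. Reaching this limit requires non-spectral steps.
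3. The exchange is irreversible. Turning feature signal into graph signal always costs accuracy.

## 2 Converting Between Graphs and Features

### 2.1 Preliminaries

Let $y\in\{\pm1\}^N$ be the labels and $x=y/\sqrt N$. There are $F=N/\gamma+O(1)$ features. For $\theta=(\lambda,\mu)\in[0,\infty)^2\setminus\{0\}$, we observe
$$A=\lambda xx^T+W,\qquad X=\sqrt\mu\,x\xi^T+Z/\sqrt F. \tag{1}$$
Here $W$ is GOE with off-diagonal variance $1/N$, $\xi\sim\mathcal N(0,I_F/F)$, and $Z$ is standard Gaussian, all independent. Heterophily reduces to this case by negating $A$.

Put $\tau=\mu^2/\gamma$. We call $\theta$ *detectable*, *critical* or *undetectable* as $\lambda^2+\tau$ is above, at or below $1$.

**Definition 1.** A randomized algorithm *converts* $\theta$ to $\theta'$ if, for every sequence of label vectors, its output on (1) is contiguous to model (1) with parameter $\theta'$ and the same labels. It is *spectral* if it commutes in law with $(A,X)\mapsto(OAO^T,OX)$ for every orthogonal $O$.

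*Remark:* Contiguity means that events of vanishing probability in the target model have vanishing probability for the output. A classifier that reaches some accuracy with high probability on $\theta'$ therefore does so on converted data. A spectral converter automatically works for every unit vector $x$. Algorithms may depend on $\theta,\theta'$, and running times refer to real arithmetic with eigendecompositions and Gaussian sampling.

### 2.2 Motivation via the label spectrum

The likelihood of $x$ is proportional to $\exp(\frac N2x^TMx)$, where
$$M=\lambda A+bXX^T,\qquad b=\frac FN\frac{\mu}{1+\mu}.$$
In the eigenbasis of $M$, the labels resemble independent Gaussians with unequal variances, plus one large coordinate if $\theta$ is detectable. Mixing eigenvectors averages these variances. It cannot enlarge the large coordinate or lower the smallest variances. To measure both obstructions, define
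$$S(s)=\lambda^2s+\frac{\tau s}{1+\mu s},\qquad p(s)=S(s)-\frac{s}{1-s}.$$

**Definition 2.** The *peak precision* and *spectral overlap* are
$$P(\theta)=\inf_{s>1}p(s),\qquad \Omega(\theta)=\begin{cases}\text{the root of }p\text{ in }(0,1),&\theta\text{ detectable},\\ -\max_{-1/\mu<s<1}p(s),&\text{otherwise.}\end{cases}$$
The *Bayes overlap* $q(\theta)$ is the largest solution of $q=\psi(S(q))$, where $\psi(\nu)=\mathbb E\tanh(\nu+\sqrt\nu\,G)$ and $G\sim\mathcal N(0,1)$.

The lower edge of the variances is $1/P$. When $\theta$ is detectable, $\Omega$ is the squared overlap of $x$ with the leading eigenvector of $M$, and $q$ is the best squared overlap of any estimator. Both $P$ and $\Omega$ are continuous and strictly increasing in $\lambda$ and in $\mu$.

### 2.3 Conversion algorithms

The spectral converter has three steps.

**Step 1: Decomposition.** Compute an eigenbasis $V$ of $M$, ordered by eigenvalue. Draw a *template* $(A^\circ,X^\circ)$ with parameter $\theta'$ and an independent label, and compute its eigenbasis $V^\circ$ likewise. Signs and ties are resolved uniformly at random.

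**Step 2: Mixing.** Draw the random orthogonal matrix $Q$ of Appendix A.4. It is a product of $O(\log N)$ layers of block rotations and does not depend on the data.

**Step 3: Synthesis.** With $O=VQ^TV^{\circ T}$, output $(OA^\circ O^T,OX^\circ)$.

**Theorem 1.** *Let $\theta,\theta'$ be non-critical. A spectral algorithm converting $\theta$ to $\theta'$ exists if and only if*
$$P(\theta')\le P(\theta)\quad\text{and}\quad\Omega(\theta')\le\Omega(\theta).$$
*In that case Steps 1–3 succeed. The first condition alone suffices when $\mu'\le\mu$, and the second alone when $\mu'\ge\mu$.*

**Using binary labels.** An entrywise nonlinearity does better. By repeatedly multiplying the data with a label estimate, we split the instance into a noisy copy of $y$ and an undetectable residual instance. This splitting is reversible. We convert the residual by Theorem 1 and reassemble the pieces with the target parameters.

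**Theorem 2.** *Let $\theta$ be detectable.*

*(a) If $\mu'\ge\mu$ and $q(\theta')<q(\theta)$, a polynomial-time algorithm converts $\theta$ to $\theta'$.*

*(b) If $q(\theta')>q(\theta)$, no algorithm does.*

*(c) For every $\mu'<\mu$ there is $\delta>0$ such that no algorithm converts $\theta$ to any $\theta'=(\lambda',\mu')$ with $q(\theta')\ge q(\theta)-\delta$.*

Thus accuracy is the only obstacle to moving signal into the features, while the reverse move carries an additional cost. The proofs are in Appendix A.

## 3 Exchange Rates

Throughout this section $\theta$ is detectable.

**From graph to features.** By Theorems 1 and 2, the supremum $\mu_*$ of the reachable pure feature models $(0,\mu')$ solves
$$\frac{\mu_*^2}{1+\mu_*w}=\gamma\lambda^2+\frac{\mu^2}{1+\mu w}. \tag{2}$$
Here $w=\Omega(\theta)$ for spectral algorithms and $w=q(\theta)$ for arbitrary ones. Both resulting models are detectable. Since $q>\Omega$, spectral algorithms are strictly suboptimal whenever $\lambda>0$.

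**From features to graph.** As $P(\lambda',0)=(1+\lambda')^2$, the supremum of the spectrally reachable graph strengths is $\lambda_*=\sqrt{P(\theta)}-1$. From features alone,
$$\lambda_*=\sqrt{1+\mu/\gamma}-1\quad(\gamma\ge1),\qquad \lambda_*=\frac{1+\mu/\sqrt\gamma}{\sqrt{1+\mu}}-1\quad(\gamma\le1).$$

**The benchmark.** JDR was evaluated at $\gamma=2.5$ and $\lambda^2+\tau=4.25$, indexed by $\phi=\frac2\pi\arctan(\lambda\sqrt\gamma/\mu)$. Along this arc $S(s)$ strictly decreases with $\mu$ for each $s>0$. The benchmark is therefore totally ordered: larger $|\phi|$ converts to smaller $|\phi|$, and no algorithm converts back.

*Table 1: Spectral exchange rates, evaluated from the formulas above.*

| $\phi$ | $\lambda$ | $\mu$ | $\lambda_*$ | $\mu_*$ |
|---|---|---|---|---|
| 0 | 0 | 3.26 | 0.52 | 3.26 |
| 0.25 | 0.79 | 3.01 | 1.06 | 3.93 |
| 0.5 | 1.46 | 2.30 | 1.60 | 6.12 |
| 0.75 | 1.90 | 1.25 | 1.96 | 8.53 |
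| 1 | 2.06 | 0 | 2.06 | 9.27 |

At $\phi=0$ the features are far above the threshold, yet no spectral algorithm turns them into a detectable graph from model (1).

## 4 Relation to Prior Work

**Inference in the cSBM.** Deshpande et al. (2018) and Lu and Sen (2023) established the detection threshold. Ma and Nandy (2023) found the mutual information and optimal error, which we use in Theorem 2(b,c). Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) give sharp spectral methods for related multi-view models. Linkerhägner et al. prove that one small JDR step improves eigenvector overlaps. These results concern detection and estimation rather than the distributions that preprocessing can produce.

**Reductions between spiked models.** Our question is an asymptotic comparison of experiments in the sense of Blackwell (1953). Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2019) give reductions to the spiked covariance model. The closest work is Bresler and Harbuzova (2025), who reduce sparse spiked covariance to spiked Wigner. They obtain closeness in total variation, which is stronger than contiguity, and track parameters on a polynomial scale. We obtain sharp constants for $F\asymp N$, with both sources present and above the threshold.

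**Techniques.** The mixing step is a Gaussian analogue of the Schur–Horn theorem and adapts the tangent-line construction of Chacon and Walsh (1976). The comparison of Bingham and angular Gaussian laws comes from Kent, Ganeiber and Mardia (2018). The particle comparison in Lemma 1 follows Guillin, Le Bris and Monmarché (2023). The splitting behind Theorem 2 builds on the conditioning technique of Bolthausen (2014) and the spectral initialization of Montanari and Venkataramanan (2021).

## 5 Conclusion and Limitations

Edges and features enter the detection threshold symmetrically, but only the graph can be traded away at arbitrarily small cost in accuracy.

Our results concern the two-class Gaussian model with known parameters and do not cover sparse graphs. The impossibility statements constrain outputs that follow model (1), so other outputs, including those of JDR, may still be useful. Three cases remain open: critical parameters in Theorem 1, equality in Theorem 2(a), and the exact rate from features to graph for non-spectral algorithms.

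## A Appendix

**Notation.** Put $n=N-1$, $z=1+\lambda^2+\mu/\gamma$ and $\Omega_+=\max(\Omega,0)$. The eigenvalues of $M$ are $m_1\le\dots\le m_N$.

Contiguity is transitive, is preserved by randomized maps, and follows from bounded KL divergence. When two laws share a marginal, it can be checked conditionally, along sequences in sets of probability at least $1-\delta$ for each $\delta>0$. We may thus treat $O_p(1)$ quantities as bounded.

### A.1 The spectrum of $M$

Let $\rho$ be the limiting spectral law of $zI-M$. Adding the R-transforms of the semicircle and Marchenko–Pastur laws shows that
$$s(\zeta)=1+\int\frac{\rho(d\zeta')}{\zeta-\zeta'}\quad\text{satisfies}\quad p(s(\zeta))=\zeta. \tag{3}$$
The function
$$(s-1)^2p'(s)=-1+\lambda^2(s-1)^2+\tau\Big(\frac{s-1}{1+\mu s}\Big)^2$$
decreases on $(-1/\mu,1)$ and increases on $(1,\infty)$. So $p$ has a unique maximizer $s_-$ on the first interval and a unique minimizer $s_+\in(1,\infty]$ on the second.

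Put $p_-=p(s_-)$. Inverting $p$ on $(s_-,1)$ and $(1,s_+)$ continues $s(\zeta)$ along the real axis up to singularities at $p_-$ and $P$. These are therefore the extreme points of the support.

We have $p(0)=0$ and $p'(0)=\lambda^2+\tau-1$. For non-critical $\theta$ this gives $p_->0$ and $s(0)=\Omega_+$. Let $\mathcal L_\theta(\alpha)$ be the integral over $[0,\alpha]$ of the quantile function of $1/\zeta$, where $\zeta\sim\rho$. Then
$$\mathcal L_\theta'(0)=1/P,\qquad \mathcal L_\theta'(1)=1/p_-,\qquad \mathcal L_\theta(1)=1-\Omega_+. \tag{4}$$
Define the *profile* $\sigma^\theta_i=n\big(\mathcal L_\theta(\frac in)-\mathcal L_\theta(\frac{i-1}n)\big)$ for $i\le n$.

**Lemma 1.** *Let $\theta$ be non-critical.*

*(a) With high probability $m_n\le z-p_-/2$. The same holds for $m_N$ if $\theta$ is undetectable, and otherwise $m_N\to z$ in probability.*

*(b) $\sum_{i\le n}\big((z-m_i)^{-1}-\sigma_i^\theta\big)^2=O_p(1)$.*

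*Proof.* (a) Rotate $x$ to $e_1$. Deleting the first row and column of $M$ leaves a noise matrix $M_0=\lambda W_0+bK$ with $K$ Wishart. By strong asymptotic freeness (Fan et al., 2021), its largest eigenvalue tends to the edge $z-p_-$. Interlacing bounds $m_n$.

We have $M_{11}=z-1+O_p(N^{-1/2})$. Given $(W_0,K)$, the remainder $a$ of the first column is $\mathcal N(0,(\lambda^2I+\mu bK)/N)$. Fix a nonzero $\zeta<p_-$, and put $s=s(\zeta)$ and $G=(z-\zeta-M_0)^{-1}$. By (3) and subordination (Biane, 1998),
$$\tfrac1N\operatorname{tr}G\to1-s,\qquad \tfrac1N\operatorname{tr}(bKG)\to\frac{(1-s)\mu}{\gamma(1+\mu s)}.$$
Hence
$$z-\zeta-M_{11}-a^TGa\to1-\zeta-(1-s)S(s)/s=-\zeta/s.$$
This Schur complement is positive exactly when $m_N<z-\zeta$. In the detectable case $s>0$, so the sign changes at $\zeta=0$. In the undetectable case $s(p_-/2)<0$.

(b) It suffices to show that the spectral law of $M_0$ is within $O_p(1/N)$ of its limit in squared Wasserstein distance $W_2^2$. Indeed, $W_2^2\le CW_1$ on bounded intervals, so interlacing and $O(1/N)$ parameter changes cost $O(1/N)$. The map $1/\zeta$ is Lipschitz on the relevant range, and Jensen's inequality passes to the cell averages $\sigma^\theta_i$.

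Compare $M_0$ with an independent version whose dimensions are $k$ times larger, and let $k\to\infty$. The eigenvalues of $M_0$ result from running
$$du_i=\sqrt{2/n}\,dB_i+\frac1n\sum_{j\ne i}\frac{dt}{u_i-u_j}$$
from the spectrum of $bK$ for bounded time. Repeat each $u_i$ in a block of $k$ copies and match them in order with the $kn$ particles of the larger system.

By Itô's formula and symmetrization, the drift of $W_2^2$ is at most $4/n$ plus $(kn)^{-2}$ times a sum over ordered pairs. A pair from different blocks, with gaps $\Delta,\Delta'$ of equal sign in the two systems, contributes $(\Delta-\Delta')(1/\Delta-1/\Delta')\le0$. Each of the at most $nk^2$ remaining pairs contributes $1$. The drift is therefore at most $5/n$.

The initial distance is handled in the same way, using the singular values of a rectangular Brownian matrix started at zero (Bru, 1989). Their drift has additional terms in $1/(u_i+u_j)$ and $1/u_i$, with matching nonnegative coefficients in the two systems. The first contributes at most $0$ across blocks and at most $1$ within a block. The second, and reflection at zero in the square case, contribute at most $0$. Squaring the singular values, which are bounded with high probability, changes $W_2$ by a bounded factor. ∎

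### A.2 The labels in the eigenbasis

Let $x$ be uniform on the sphere. Put $\hat D=(V^TAV,V^TX)$ and $c=\sqrt N\,V^Tx$. By invariance, $V$ is Haar and independent of $(\hat D,c)$. Given $\hat D$, the vector $c$ has density proportional to $\exp(\frac12\sum m_ic_i^2)$ on its sphere.

Let $g^\theta$ be independent of everything else, with independent coordinates $g_i\sim\mathcal N(0,\sigma_i^\theta)$ for $i\le n$ and $g_N\sim\pm\sqrt{\Omega_+N}+\mathcal N(0,1)$. The sign is uniform.

**Lemma 2.** *For non-critical $\theta$, the pairs $(\hat D,c)$ and $(\hat D,\sqrt Ng^\theta/\|g^\theta\|)$ are mutually contiguous.*

*Proof. Undetectable case.* Put $\sigma_i=1/(z-m_i)$ and $g\sim\mathcal N(0,\operatorname{diag}\sigma)$. By Lemma 1, $g$ and $g^\theta$ have bounded KL divergence in both directions, and $\sum\sigma_i=N+O(\sqrt N)$.

The density of $\sqrt Ng/\|g\|$ is proportional to $u^{-N/2}$, where $u=N^{-1}\sum c_i^2/\sigma_i$. That of $c$ is proportional to $e^{-Nu/2}$. The likelihood ratio is thus proportional to $e^{-N(u-1-\log u)/2}\le1$. Under the first law $u=1+O_p(N^{-1/2})$, so this weight is bounded below in probability. Mutual contiguity follows.

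*Detectable case.* Put $\sigma_i=1/(m_N-m_i)$ for $i\le n$, so that $N^{-1}\sum\sigma_i\to1-\Omega$. Relative to $\mathcal N(0,\operatorname{diag}\sigma)$, the vector $c_\perp=(c_1,\dots,c_n)$ has density proportional to
$$f=(1-\|c_\perp\|^2/N)^{-1/2}\,\mathbf 1\{\|c_\perp\|^2<N\}.$$
Under the Gaussian law, $f\to\Omega^{-1/2}$ in probability, and $f$ is bounded outside an exponentially unlikely event. Also $\mathbb Ef^{7/4}=O(N)$, since $\|c_\perp\|^2$ has bounded density. By Hölder's inequality $f$ converges in $L^1$. So $c_\perp$ is Gaussian up to $o(1)$ in total variation.

It follows that $m_N-x^TMx=N^{-1}\sum c_i^2/\sigma_i=1+O_p(N^{-1/2})$, whence $m_N=z+O_p(N^{-1/2})$. By Lemma 1(b), $c_\perp$ is mutually contiguous with $\mathcal N(0,\operatorname{diag}\sigma^\theta)$.

Write this Gaussian as $R\,(\operatorname{diag}\sigma^\theta)^{1/2}\omega$, with $R\sim\chi_n$ and $\omega$ uniform. The direction of the full vector is determined by $\omega$, a uniform sign, and the modulus of the last coordinate divided by $R$. For $c$ and $g^\theta$, this ratio is respectively
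$$\Big(N/R^2-\sum\sigma_i^\theta\omega_i^2\Big)^{1/2}\quad\text{and}\quad|g_N|/R.$$
Now $\sum\sigma_i^\theta\omega_i^2=1-\Omega+O_p(N^{-1/2})$, and $R-\sqrt N$ converges in total variation to a Gaussian. Subtract $\sqrt\Omega$ from both ratios and multiply by $\sqrt N$. Given $\omega$, each approaches in total variation a nondegenerate Gaussian with $O_p(1)$ mean. Such laws are mutually contiguous. ∎

### A.3 Mixing Gaussian coordinates

**Lemma 3.** *Let $\sigma,\sigma'\in[a_0,a_1]^n$ be nondecreasing, with $a_0>0$. Suppose their partial sums satisfy $L\le L'$ and $L(n)=L'(n)$. There is a product $Q$ of $\lceil\log_2n\rceil$ layers of block Haar rotations such that, for independent $g\sim\mathcal N(0,\operatorname{diag}\sigma)$,*
$$\mathrm{KL}\big(Qg\,\|\,\mathcal N(0,\operatorname{diag}\sigma')\big)\le6(a_1-a_0)^2/a_0^2.$$

*Proof.* Let $t=(a_0+a_1)/2$ and $k=\#\{i:\sigma_i'\le t\}$. The line $\ell(i)=L'(k)+t(i-k)$ supports the convex sequence $L'$. So $\max(L,\ell)$ is convex, lies between $L$ and $L'$, and equals $L'$ at $0,k,n$. Its increments $\sigma^{(1)}$ lie in $[a_0,t]$ up to index $k$ and in $[t,a_1]$ afterwards.

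If nonempty, the set $\{\ell>L\}$ is an interval $\{u+1,\dots,v-1\}$. Outside $B=\{u+1,\dots,v\}$ we have $\sigma^{(1)}=\sigma$. On $B$ the two have equal sums, and $\sigma^{(1)}=t$ except at the endpoints. The first layer is a Haar rotation on $B$.

Recurse on the indices $\le k$ and $>k$, starting from $\sigma^{(1)}$. Let $\sigma^{(j)}$ be the profile after $j$ layers. The next layer has at most $2^j$ blocks, each with values in an interval of length $\delta_j=2^{-j}(a_1-a_0)$.

A Haar rotation turns $\mathcal N(0,\operatorname{diag}\Lambda_B)$ into the mixture $\mathcal N(0,TI)$, where $T=\sum_B\Lambda_i\omega_i^2$ and $\omega$ is uniform. After $j$ layers the law is therefore a mixture of diagonal Gaussians with random variances $\Lambda^{(j)}\in[a_0,a_1]^n$.

Let $\Pi$ average within the blocks of the next layer. The mean and variance of $T$ give $\mathbb E[\|\Lambda^{(j+1)}-\sigma^{(j+1)}\|^2\mid\Lambda^{(j)}]=G(\Lambda^{(j)})^2$, where
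$$G(\Lambda)^2=\|\Pi\Lambda-\sigma^{(j+1)}\|^2+\sum_B\frac{2}{|B|+2}\|(\Lambda-\Pi\Lambda)_B\|^2.$$
The function $G$ is 1-Lipschitz. At $\sigma^{(j)}$, each block contributes at most $\delta_j^2/2$ to each term. Hence $e_j=(\mathbb E\|\Lambda^{(j)}-\sigma^{(j)}\|^2)^{1/2}$ satisfies
$$e_{j+1}\le e_j+2^{-j/2}(a_1-a_0),\qquad e_0=0.$$
After $J=\lceil\log_2n\rceil$ layers, $\|\sigma^{(J)}-\sigma'\|\le\sqrt n\,\delta_J\le2^{-J/2}(a_1-a_0)$. Thus $\mathbb E\|\Lambda^{(J)}-\sigma'\|^2\le(2+\sqrt2)^2(a_1-a_0)^2$. By convexity, the KL divergence is at most this quantity divided by $2a_0^2$. ∎

### A.4 A criterion for spectral conversion

**Lemma 4.** *For non-critical $\theta,\theta'$, a spectral converter exists if and only if $\mathcal L_\theta\le\mathcal L_{\theta'}$. In that case Steps 1–3 succeed.*

*Proof.* By invariance we may take $x$ uniform on the sphere.

*Necessity.* Fix $\alpha\in(0,1)$. Form the target's matrix $M$ from the output, and let $\Pi$ project on its lowest $\lfloor\alpha N\rfloor$ eigenvectors. Lemma 2 and contiguity give $\|\Pi x\|^2\to\mathcal L_{\theta'}(\alpha)$.

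Lemma 2 for the input lets us replace $V^Tx$ by $g^\theta/\|g^\theta\|$, independent of $\hat\Pi=V^T\Pi V$. Given $\hat\Pi$, the variable $\|\hat\Pi g^\theta\|^2$ has variance $O(N)$. By Ky Fan's inequality its mean is at least $N\mathcal L_\theta(\alpha)-O(1)$. Since $\|g^\theta\|^2/N\to1$, we obtain $\mathcal L_\theta(\alpha)\le\mathcal L_{\theta'}(\alpha)$.

*Sufficiency.* The output has eigenbasis $VQ^T$ and label coordinates $Qc$. This basis is Haar and independent of $Qc$ and the template. By Lemma 2 it suffices to make $Qg^\theta$ contiguous to $g^{\theta'}$.

By (4), $\Delta=\Omega_+(\theta)-\Omega_+(\theta')\ge0$. If $\Delta=0$, apply Lemma 3 to the first $n$ coordinates. Otherwise choose a constant $\beta_0\ge1$ bounding both profiles, and put
$$k=\lfloor\Delta n/\beta_0\rfloor,\qquad k\beta=\Delta n+\sum_{i>n-k}\sigma_i^\theta.$$
Then $\beta\ge\beta_0$, and $\beta$ is bounded.

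Up to contiguity, coordinate $n$ has variance $1$. Rotate coordinates $n,N$ so that the mean becomes $\pm(\sqrt{\Delta N}\,e_n+\sqrt{\Omega_+(\theta')N}\,e_N)$. Given the sign, the coordinates remain independent.

Now Haar-rotate coordinates $n-k+1,\dots,n$. Their squared norm is $k\beta+O_p(\sqrt N)$. Outside an event of vanishing probability it has density $O(N^{-1/2})$, because it contains an independent term $(\sqrt{\Delta N}+\mathcal N(0,1))^2$. The density of $\beta\chi_k^2$ is of order $N^{-1/2}$ on every window $k\beta\pm C\sqrt N$. So the block is contiguous to $\mathcal N(0,\beta I_k)$.

The new profile $(\sigma_1^\theta,\dots,\sigma^\theta_{n-k},\beta,\dots,\beta)$ has the same total as $\sigma^{\theta'}$. Its partial sums are no larger: up to $n-k$ by hypothesis, and afterwards because $\beta\ge\max\sigma^{\theta'}$. Lemma 3 completes $Q$. ∎

### A.5 Proof of Theorem 1

Necessity follows from Lemma 4 and (4). Compare the slopes at $0$ and the values at $1$, and also the slopes at $1$ if $\theta$ is undetectable.

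For sufficiency, follow the level curve of $P$ from $\theta$ if $\mu'\le\mu$, and that of $\Omega$ if $\mu'\ge\mu$. The relevant hypothesis ensures that it reaches a point $(\lambda'',\mu')$ with $\lambda''\ge\lambda'$, and that $\lambda,\mu>0$ in its interior. Lowering $\lambda''$ to $\lambda'$ is achieved by adding noise, so it raises $\mathcal L$ by Lemma 4 and continuity. It remains to show that $\mathcal L$ rises along the curves. Since
$$\mathcal L(\alpha)=\sup_{a>0}\,(\alpha a-\Phi(a)),\qquad\Phi(a)=\int(a-1/\zeta)_+\,d\rho,$$
we show that $\Phi$ does not increase. Endpoints follow by continuity.

**The velocity of the spectrum.** Let $\mu$ decrease at unit speed while $\lambda^2$ increases at speed $\beta\mu/\gamma$, with $\beta>0$. Put $r=1+\mu s$ and $\kappa(r)=(r+1)/r^2$, which decreases on $r>0$. Then
$$\gamma\dot p(s)=\beta(r-1)-1+r^{-2}=(r-1)(\beta-\kappa(r)). \tag{5}$$
Differentiating (3) gives $\dot s=-\partial_\zeta H(s)$, where $\gamma\mu H=\beta(r-1)^2/2-r-1/r$.

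For $\lambda>0$, $s$ extends continuously to the real axis (Biane, 1997), and (3) keeps $r$ away from zero. Taking imaginary parts gives, in the weak sense,
$$\gamma\dot\rho=-\partial_\zeta(\Psi\rho),\qquad\Psi=\beta(\operatorname{Re}r-1)-1+|r|^{-2}.$$
Consequently, at non-critical parameters,
$$\gamma\dot\Phi(a)=\int_{\zeta>1/a}\Psi\zeta^{-2}d\rho,\qquad\gamma\dot\Omega_+=\int\Psi\zeta^{-2}d\rho. \tag{6}$$

**On the support, $\{\Psi\le0\}$ is cut out by an interval.** Put $D=1+\mu$, $R_0=|r|$, $R_1=|r-D|$ and $v=R_0^{-2}$. Where the density is positive, the imaginary and real parts of (3) give
$$\mu^2/R_1^2=\lambda^2+\tau v,\qquad\mu\zeta=\text{const}+2\lambda^2\operatorname{Re}r-D\tau v.$$
Using $2D\operatorname{Re}r=R_0^2+D^2-R_1^2$, differentiating, and eliminating $\lambda^2$ yields
$$\frac{\mu D}{\tau}\frac{d\zeta}{dv}=R_0^2+R_1^2-\frac{\gamma R_0^4}{R_1^2}-\frac{R_1^4}{\gamma R_0^2}-D^2\le(R_0-R_1)^2-D^2<0.$$
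The two bounds are the AM–GM and triangle inequalities.

In a gap of the support, $s$ is real and decreasing, so $p'(s)<0$. The branches $(s_-,1)$ and $(1,s_+)$ map outside $[p_-,P]$, so $r<0$ there and $|r|$ again increases. There are finitely many edges because $s$ is algebraic. Hence $v$ decreases throughout $[p_-,P]$.

On the support, $\Psi=\Gamma(v)$, where
$$\Gamma(v)=\frac{\beta}{2D}\Big(\frac1v+D^2-\frac{\mu^2}{\lambda^2+\tau v}\Big)-\beta-1+v.$$
Its numerator is cubic. One root lies in $(-\infty,-\lambda^2/\tau)$, where $\Gamma$ runs from $-\infty$ to $+\infty$. So it has at most two positive roots. As $\Gamma\to+\infty$ at both $0^+$ and $\infty$, the set $\{v>0:\Gamma\le0\}$ is an interval. This proves the claim.

**Level curves of $P$.** Here $\dot p(s_+)=0$, so $\beta=\kappa(1+\mu s_+)$ and $\Psi(P)=0$. Thus $\Psi\le0$ on an upper part of the support and $\Psi\ge0$ on the rest.

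At detectable points, (5) gives $\dot p(\Omega)<0$. Since $p'(\Omega)<0$, we get $\dot\Omega<0$. At undetectable points $\dot\Omega_+=0$. The full integral in (6) is therefore nonpositive, and by the sign pattern so is every upper tail.

Since $\beta<2$, the sum $\lambda^2+\tau$ strictly decreases, so the curve has at most one critical point. Hence $\Phi$ does not increase as $\mu$ decreases.

**Level curves of $\Omega$.** If $\Omega>0$, then $\beta=\kappa(1+\mu\Omega)$ and $0<s_-<\Omega$. If $\Omega<0$, then $\beta=\kappa(1+\mu s_-)$. In both cases $\Psi(p_-)=\gamma\dot p(s_-)\le0$.

So $\Psi\le0$ on a lower part of the support and $\Psi\ge0$ on the rest. The full integral in (6) vanishes, so every upper tail is nonnegative. Hence $\Phi$ does not increase as $\mu$ increases. ∎

### A.6 Splitting an instance

Take $y$ uniform on $\{\pm1\}^N$. This loses nothing, since a converter can first apply random signs to the nodes and undo them at the end.

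A *channel of strength $\nu$* is an observation $\sqrt\nu\,y+\mathcal N(0,I)$. Independent channels can be merged and split without loss, and their strengths add. Fix $0<\nu_0<\dots<\nu_T$ and a Brownian motion $B$ in $\mathbb R^N$. Put
$$h_t=\nu_ty+B(\nu_t),\qquad\hat y_t=\tanh(h_t)=\mathbb E[y\mid h_0,\dots,h_t].$$
For $w\in[0,1)$ define $\theta_w=\big(\lambda(1-w),\,\mu(1-w)/(1+\mu w)\big)$. Substitution gives
$$p_{\theta_w}(u)=(1-w)\big[p_\theta(w+(1-w)u)-p_\theta(w)\big]. \tag{7}$$

A *state* consists of:

- the history $h_0,\dots,h_t$ and a subspace $U$ spanned by specified vectors among $h_j,\hat y_j$, $j\le t$;
- a spare channel;
- a residual instance of (1) on $U^\perp$, with $F-\dim U$ features and parameter $\theta_w$. Its label is the normalized projection of $x$, and $w=\lim\|\mathrm{proj}_Ux\|^2$.

The last two are independent given $y$ and the history.

The spanning vectors have i.i.d. coordinates and a nonsingular limiting Gram matrix. So the coordinates of $x$ in the Gram–Schmidt basis of $U$ are constants plus $O_p(N^{-1/2})$. If $\hat y_t\in U$, then $w=\psi(\nu_t)$. Spending spare strength $\nu_{t+1}-\nu_t$ extends the history, exactly and reversibly.

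**Lemma 5.** *Suppose one more vector $h_j$ or $\hat y_j$, $j\le t$, is added to $U$, changing $w$ to $\tilde w$. The state can be converted to the new state with spare strength increased by $S(\tilde w)-S(w)$, and back, up to contiguity.*

*Proof.* Condition on $y$ and the history. Let $(A,X)$ be the residual, with label $x_1$ and parameter $(\lambda_1,\mu_1)=\theta_w$. We suppress the $O(1)$ changes in dimensions. Let $\varphi$ be the new Gram–Schmidt vector, $\Pi$ the projection off it, and $\alpha=\langle x_1,\varphi\rangle$. Then $\alpha^2\to(\tilde w-w)/(1-w)$.

The graph splits into three independent pieces:
$$\varphi^TA\varphi\sim\mathcal N(\lambda_1\alpha^2,2/N),\qquad\Pi A\varphi\sim\mathcal N(\lambda_1\alpha\Pi x_1,I/N),\qquad\Pi A\Pi.$$
The feature row $f=\sqrt FX^T\varphi$ is $\mathcal N(0,(1+\mu_1\alpha^2)I)$. Put $\mu_2=\mu_1/(1+\mu_1\alpha^2)$. Given $f$, the columns of $\sqrt F\,\Pi X$ are independent Gaussians with means $f_j\mu_2\alpha\Pi x_1$ and covariance $I+\mu_2\Pi x_1x_1^T\Pi$. Rotate the columns so that only the first has nonzero mean.

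Replace all scalar coefficients, including $\|f\|/\sqrt F$, by their limits. They change by $O_p(N^{-1/2})$, which costs bounded KL divergence in both directions. So does dropping the rank-one covariance term from the first column.

Now $\varphi^TA\varphi$ and $f$ are independent noise. The vector $\Pi A\varphi$ and the first column are channels on the new complement, with strengths
$$\lambda^2(\tilde w-w)\quad\text{and}\quad\frac{\tau(\tilde w-w)}{(1+\mu w)(1+\mu\tilde w)}.$$
These sum to $S(\tilde w)-S(w)$. Their finitely many missing coordinates have means known up to $O_p(1)$, so they can be simulated with mutual contiguity. What remains is a residual with parameter $\theta_{\tilde w}$. Each operation is reversed by resampling the discarded noise. ∎

**Lemma 6.** *Let $\theta$ be detectable and $\nu_j=S(\Omega)=\Omega/(1-\Omega)$. Up to a global sign of $y$, the input can be converted to the state with $t=j$, $U=\operatorname{span}(h_j)$, $w=\Omega$ and spare strength zero.*

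*Proof.* Let $v_1,\dots,v_N$ be the columns of $V$. Output $Rv_N$ as $h_j$, where $R$ is an independent copy of $\|h_j\|$. As residual, output a template with parameter $\theta_\Omega$, rotated to have eigenvectors $v_1,\dots,v_n$. Generate the earlier history by a Brownian bridge.

This commutes with rotations, so we compare label coordinates for spherical $x$, as in Lemma 4. By (7), $\theta_\Omega$ is undetectable, and its variances are $\sigma^\theta/(1-\Omega)$ up to $O(1)$ in Euclidean norm. By Lemma 2, the direction of $c_\perp$ is contiguous to that of the template's label coordinates.

Given this direction, the proof of Lemma 2 shows that
$$(R,|c_N|)-\big(\sqrt{N\nu_j(1+\nu_j)},\sqrt{\Omega N}\big)$$
is contiguous to a nondegenerate Gaussian vector. The required pair $(\|h_j\|,\langle h_j,y\rangle/\|h_j\|)$ is a smooth nondegenerate function of a Gaussian and an independent $\chi_n$ variable. With the same centering it converges to such a vector in total variation. ∎

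### A.7 Proof of Theorem 2

The function $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande, Abbe and Montanari, 2017). Write $q=q(\theta)$. Then $S_\theta(\psi(\nu))>\nu$ exactly for $0<\nu<S_\theta(q)$. The posterior mean strictly beats the linear estimator, so $\psi(\nu)>\nu/(1+\nu)$. Hence $\Omega(\theta)<q$.

**Part (a).** Since $q(\theta')<q$, we have $S_{\theta'}(q)<S_\theta(q)$. Choose $\theta''=(\lambda'',\mu')$ with $S_{\theta''}(q)=S_\theta(q)$, so that $\lambda''>\lambda'$.

The quantity $\mu^3/(1+\mu s)^2$ increases in $\mu$. Hence $(p_\theta(s)-p_{\theta''}(s))/s$ is nondecreasing for $s>0$, and it vanishes at $q$. So $p_\theta\le p_{\theta''}$ on $(0,q)$ and $p_\theta\ge p_{\theta''}$ on $(1,\infty)$.

Both functions have positive slope at $0$ and are negative at $q$, so both maximizers $s_-$ lie in $(0,q)$. By (7) and strict monotonicity in $\lambda$,
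$$P(\theta'_q)<P(\theta''_q)\le P(\theta_q),\qquad\Omega(\theta'_q)<\Omega(\theta''_q)\le\Omega(\theta_q)<0.$$
Take $\nu_T$ slightly below $S_\theta(q)$ and put $w=\psi(\nu_T)$. By continuity, Theorem 1 converts $\theta_w$ to $\theta'_w$, and $\varepsilon=S_\theta(w)-S_{\theta'}(w)$ is positive.

Consider the target together with an auxiliary channel of strength $\varepsilon$. This is a state with empty history. The concave function $\varepsilon+S_{\theta'}(\psi(\nu))-\nu$ is positive at $0$ and $\nu_T$, hence between them. Likewise $S_\theta(\psi(\nu))-\nu$ is positive on $[S_\theta(\Omega),\nu_T]$. Choose a grid containing $\nu_j=S_\theta(\Omega)$, with $\nu_0$ and all spacings below both minima.

Start the source by Lemma 6. In each model, alternately add the available vectors $\hat y_t$ and $h_j$ to $U$ and extend the history. The two positive functions above are the spare strengths before each extension, so every extension is affordable.

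Both models reach a state with history $h_0,\dots,h_T$, subspace $U=\operatorname{span}(h_j,\hat y_0,\dots,\hat y_T)$ and spare strength $S_\theta(w)-\nu_T$. They differ only in the residual parameter, $\theta_w$ or $\theta'_w$.

The converter runs the source steps forward, converts the residual, runs the target steps backward, and discards the auxiliary channel. The number of steps does not depend on $N$, so contiguity is preserved. The global sign is immaterial because (1) is invariant under $y\mapsto-y$.

**Information bounds.** For uniform binary labels in (1), Ma and Nandy (2023) prove
$$\mathbb E\big\|\mathbb E[xx^T\mid A,X]\big\|_F^2\to q^2,$$
$$\frac{I(y;A,X)}N\to\mathcal I(\theta)=i(S(q))+\frac{\lambda_q^2}{4}+\frac{\mu_q-\log(1+\mu_q)}{2\gamma}.$$
Here $(\lambda_q,\mu_q)=\theta_q$, and $i(\nu)$ is the mutual information per node of a channel of strength $\nu$.

**Part (b).** By the first limit and Cauchy–Schwarz, every unit estimator in the source has mean squared overlap at most $q(\theta)+o(1)$. In the target, Lemmas 5 and 6 produce $\hat y_T/\|\hat y_T\|$ with squared overlap arbitrarily close to $q(\theta')$, with high probability. Contiguity would transfer this estimator to the source, a contradiction.

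**Part (c).** We first show that conversion cannot increase $\mathcal I$. The log ratio of posterior to prior at the true labels is $N$-Lipschitz in $M$ for the operator norm, and its law does not depend on $y$. By the Gaussian Poincaré inequality its variance is $O(N)$.

Thus, for any $\epsilon>0$, the target data determine a list of at most $2^Ne^{-N(\mathcal I(\theta')-\epsilon)}$ label vectors that contains $y$ with high probability. Converted data do too. Fano's inequality gives $\mathcal I(\theta')\le\mathcal I(\theta)$.

Now decrease $\mu$ at unit speed while holding $S(q)$, and hence $q$, fixed. Differentiation gives
$$\dot{\mathcal I}=\frac{\mu(1-q)^2}{\gamma(1+\mu q)^2}\left(\frac{2+\mu q}{4}-\frac1{2(1+\mu)}\right)>0.$$
So the point $(\lambda'',\mu')$ with Bayes overlap $q$ has strictly larger $\mathcal I$ than $\theta$. By continuity, some slightly smaller graph strength is also unreachable. All larger strengths are then unreachable, since noise can be added. The Bayes overlap strictly increases in $\lambda$ where it is positive, which gives the required $\delta$. ∎
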